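# Zero-Loss Concept Refinement Is Erasure: A Sharp Trade-off Between Accuracy and Interpretability

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained concept refinement lets the concept embeddings of an interpretable model move inside a ball of radius $\rho$. Its guarantees assume orthonormal concepts, for which the true embeddings already have zero loss. We ask which embeddings give the underlying predictor, IP-OMP, zero loss when concepts are correlated, and how far from the truth they must lie. We first show that every zero-loss embedding matrix is an orthogonal projection of the true one. We then consider $n$ random concepts in $\mathbb R^d$, with $2d\le n\le d^2$. Up to absolute constants, zero loss is attainable within distance $\rho$ of the truth exactly for explanations of length at most
$$\sqrt{d\Big/\log\frac{en}{1+\rho^2d}}.$$
For a range of lengths, the true embeddings are therefore not a minimizer of the loss, although zero loss is attainable. The main ingredient is a projection that lowers the coherence of a random frame below the usual order $\sqrt{\log n/d}$. For $n=O(d)$, erasing any fixed fraction of the dimensions gives coherence $O(d^{-1/2})$.

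## 1 Introduction

Interpretable-by-design models explain a prediction by a short list of concepts, each represented by an embedding vector. IP-OMP (Chattopadhyay et al., 2023) builds this list greedily. Liang, Michielssen and Fattahi (2025) showed that errors in the embeddings hurt its accuracy. They proposed *Constrained Concept Refinement* (CCR), which optimizes each embedding within a radius $\rho$ of its initial value. In their generative model, interpretability is measured by the distance to the true embeddings, and CCR drives both this distance and the loss to zero.

The radius is meant to trade interpretability for accuracy, but their theory contains no such trade. The true concepts are assumed orthonormal, so nothing is gained by moving away from them. This assumption also excludes vocabularies with more concepts than dimensions.

We remove orthogonality and determine the resulting trade-off. Our contributions are the following.

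- **Structure of zero-loss refinements.** A refinement can reach zero loss only by erasing one common subspace from all the true embeddings (Theorem 2.4).
- **A sharp trade-off.** For random overcomplete concepts, we determine up to constants which explanation lengths admit zero loss at each radius (Theorem 3.2). In an intermediate range of lengths $k$, the nearest zero-loss embeddings are at distance $\exp(-\Theta(d/k^2))$ from the truth (Corollary 3.3).
- **Optimal decorrelation by erasure.** We construct a projection whose coherence has the smallest order possible at a given radius (Theorem 3.1). To our knowledge, no linear map was previously known to improve the order $\sqrt{\log n/d}$ for a random frame.
- **Application to clustered concepts.** Erasure repairs Gaussian embeddings with any mean and any nondegenerate covariance. This includes cases where the true embeddings fail for two-concept explanations (Theorem 4.1).

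**Notations.** For a matrix $A$, we write $\|A\|_2$ for the spectral norm, $\|A\|_{1,2}$ for the largest column norm, and $\|A\|_{\max}$ for the largest absolute entry. Its pseudoinverse is $A^+$, and $A_S$ consists of the columns indexed by $S$. The *coherence* $\mu(A)$ is the largest absolute cosine between two different columns, all assumed nonzero. A *Gaussian matrix* has i.i.d. $\mathcal N(0,1)$ entries. The letters $c,C$ denote positive absolute constants that may change between occurrences. "With high probability" means with probability tending to one as $d\to\infty$, uniformly in the other parameters.

## 2 Revisiting Concept Refinement

We use the query model of Liang et al. (2025). The latent feature matrix $D^*=[v_1\cdots v_n]\in\mathbb R^{d\times n}$ has unit columns. For an input $x$ and a hidden vector $z\sim\mathcal N(0,I_d)$, the target is $y=\langle x,z\rangle$, and query $i$ has answer $r_i=\langle v_i,z\rangle$. The predictor works with a query feature matrix $D=[d_1\cdots d_n]$, which may differ from $D^*$.

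**Definition 2.1 (IP-OMP).** Start from $S=\emptyset$, and let $\Pi_S^\perp$ be the projector onto the orthogonal complement of the columns of $D_S$. Among the indices with $\Pi_S^\perp d_i\neq0$, add to $S$ the first one that maximizes the score
$$|\langle \Pi_S^\perp d_i,\Pi_S^\perp x\rangle|\,/\,\|\Pi_S^\perp d_i\|_2 .$$
Stop after $k$ steps, or earlier if no score is positive. Output $f_D=\langle D_S^+x,r_S\rangle$.

The output is the most likely value of $y$ given the answers, computed as if $D$ were the latent matrix. For column-orthogonal $D$, it is the estimator analyzed by Liang et al.

**Assumption 2.2 (Generative model).** The input is $x=D^*\beta$. The support $T$ of $\beta$ is a uniformly random $k$-subset of $[n]$, where $2\le k<n$. The nonzero entries are i.i.d., with a density that is positive exactly on $\{\gamma\le|t|\le\Gamma\}$ for some $0<\gamma<\Gamma$.

This follows their Assumption 3.2, with a density added and orthogonality dropped. Averaging over $z$, the population loss is
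$$\mathcal L(D)=\mathbb E(y-f_D)^2=\mathbb E_\beta\|x-D_S^*D_S^+x\|_2^2. \tag{1}$$
We call $D$ *lossless* if $\mathcal L(D)=0$.

### 2.1 A Second Hurdle: Correct Query Features Can Fail

Theorem 2.6 of Liang et al. shows that a small error in the embeddings can create loss. A small error can also remove it.

**Example 2.3.** Let $k$ be even, $n=k+1$, and $\rho^2=5/(k+5)$. Put
$$v_i=(\rho w_i,\sqrt{1-\rho^2}\,e_i)\in\mathbb R^2\oplus\mathbb R^n.$$
Half of $w_1,\dots,w_k$ equal $(1,0)$, the other half equal $(0,1)$, and $w_n=(1,1)/\sqrt2$.

Run IP-OMP with $D=D^*$ on $x=v_1+\dots+v_k$. Each correct concept has initial score $3.5\,k/(k+5)$. Concept $n$ has the larger score $(5/\sqrt2)\,k/(k+5)$. A query is wasted on this input and on all inputs of nearby direction, so $\mathcal L(D^*)>0$.

Now erase the first two coordinates of every embedding. Each embedding moves by $\rho=O(k^{-1/2})$, the embeddings become orthogonal, and the loss becomes zero.

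Our first theorem says that every exact repair has this form.

**Theorem 2.4.** *Suppose that Assumption 2.2 holds and that any $k+1$ columns of $D^*$ are linearly independent. Then $D$ is lossless if and only if both of the following hold:*

1. *$D=PD^*$ for an orthogonal projector $P$;*
2. *IP-OMP run with $D$ selects $S=T$ almost surely.*

*In that case $\operatorname{rank}P\ge k$ and no column of $D$ is zero.*

The proof is in Appendix C.1. For a lossless model, the theorem gives
$$\|d_i-v_i\|_2^2=1-\|d_i\|_2^2.$$
The error of each embedding can thus be read from its length, without knowing the truth. In particular, $D^*$ is the only matrix with unit columns that can be lossless.

## 3 Our Proposed Framework

Theorem 2.4 reduces the search for a lossless refinement to the choice of a subspace. This leads to a quantitative question:

*How much longer can lossless explanations become if we erase a subspace and move no embedding by more than $\rho$?*

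We study independent uniformly random concepts. Unlike in Example 2.3, they share no nuisance direction. The obstacle is the tail of their pairwise correlations, which are typically of order $d^{-1/2}$ but reach order $\sqrt{\log n/d}$.

Our method reserves a few blocks of coordinates, of geometrically decreasing sizes. It erases half of each block, choosing that half to cancel the large correlations left by the earlier blocks.

> **Algorithm 1: Staged Erasure**
>
> **Input:** $D^*$ and a radius $\rho\in[0,1]$.
>
> 1. If $\rho^2d\le\sqrt n$, return $P=I$.
> 2. Multiply the columns of $D^*$ by independent $\chi_d$ variables, obtaining a Gaussian matrix $G$.
> 3. Set $L=\lceil\log_4\log n\rceil$, $m_\ell=\lfloor\rho^2d/4^{\ell+1}\rfloor$ for $1\le\ell\le L$, and $m_0=d-4\sum_{\ell\ge1}m_\ell$.
> 4. Divide the rows of $G$ into $G_0$, with $m_0$ rows, and $G_\ell$, with $4m_\ell$ rows, for $1\le \ell\le L$.
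> 5. Split $G_0^\top G_0-m_0I=B_0+A_0$.
> 6. For $\ell=1,\dots,L$, set $P_\ell=\mathrm{Erase}(A_{\ell-1},G_\ell)$ and split
> $$A_{\ell-1}+G_\ell^\top P_\ell G_\ell-2m_\ell I=B_\ell+A_\ell.$$
> 7. Return $P=I_{m_0}\oplus P_1\oplus\dots\oplus P_L$.

**Splitting.** For $\ell<L$, choose a symmetric $A_\ell$ with $\|A_\ell\|_2\le m_{\ell+1}^2/(9n)$ that minimizes $\|B_\ell\|_{\max}$. Break ties by the Frobenius norm of $A_\ell$. This is a convex problem. At the last stage, set $A_L=0$. The matrix $B_\ell$ holds the correlations that we accept, and $A_\ell$ holds those passed to the next block.

**Erasing.** Suppose we are given a symmetric $A$ and a block with $4m$ rows. Divide the block into $X$, $Y$ and $W$, with $m$, $m$ and $2m$ rows. Define
$$Q=-\frac{XAY^\top}{2m^2},\qquad M=\begin{pmatrix}I/2&Q\\Q^\top&I/2\end{pmatrix},\qquad O=\begin{pmatrix}M^{1/2}&(I-M)^{1/2}\end{pmatrix}. \tag{2}$$
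If $\|Q\|_2\le1/2$, then $0\preceq M\preceq I$ and $OO^\top=I$, and $\mathrm{Erase}$ returns the projector $O^\top O$. Otherwise it returns the identity.

### 3.1 Accuracy and Interpretability Guarantees

In this subsection, the columns of $D^*$ are independent and uniform on the unit sphere. For $\rho\in[0,1]$, put
$$\Lambda=\Lambda(\rho)=\log\frac{en}{1+\rho^2d}.$$
Larger radii add nothing, since a projection moves a unit vector by at most one.

**Theorem 3.1.** *Suppose that $2d\le n\le d^3$. With high probability, the output of Algorithm 1 satisfies*
$$\dim\ker P\le\rho^2d/6,\qquad \|PD^*-D^*\|_{1,2}\le\rho,\qquad \mu(PD^*)\le C\sqrt{\Lambda/d}.$$

Our main theorem shows that no refinement improves on this construction by more than a constant factor.

**Theorem 3.2.** *Suppose that Assumption 2.2 holds, $2d\le n\le d^2$, and $\rho\in[0,1]$. With high probability, the following hold for all $k$.*

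- ***(Attainability)*** *If $k\le c\sqrt{d/\Lambda}$, some $D$ with $\|D-D^*\|_{1,2}\le\rho$ is lossless.*
- ***(Impossibility)*** *If $C\sqrt{d/\Lambda}\le k<d$, no $D$ with $\|D-D^*\|_{1,2}\le\rho$ is lossless.*

*The constants do not depend on $\gamma$, $\Gamma$, or the density of the coefficients.*

For $n=O(d)$, the true embeddings are lossless only up to $k\asymp\sqrt{d/\log d}$. Any fixed positive radius raises this to $k\asymp\sqrt d$. Solving for the radius gives the cost of perfect accuracy in units of interpretability.

**Corollary 3.3.** *There are absolute constants $c_1,C_1>0$ with the following property. In the setting of Theorem 3.2, suppose that*
$$C_1\sqrt{d/\log n}\le k\le c_1\sqrt{d/\log(en/d)}.$$
*Then, with high probability, the minimum of $\mathcal L$ is zero and*
$$e^{-C_1d/k^2}\le\inf_{\mathcal L(D)=0}\|D-D^*\|_{1,2}\le e^{-c_1d/k^2}.$$

This range of $k$ is nonempty for large $d$ whenever $n=d^{1+o(1)}$. In it, every global minimizer of the loss differs from the truth. The proofs are in Appendices C.2 and C.3, and Appendix B discusses their scope.

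## 4 Application: Clustered Concept Embeddings

Liang et al. observe that CLIP embeddings cluster around a common direction, and they spread them by a nonlinear heuristic called concept dispersion. By Theorem 2.4, a transformation of the true embeddings that gives IP-OMP zero loss must act on them as a projection. For Gaussian clusters of any shape, a projection suffices.

**Theorem 4.1.** *Suppose that Assumption 2.2 holds and $2d\le n\le d^2$. Let $v_i=h_i/\|h_i\|_2$, where the $h_i\sim\mathcal N(\bar h,\Sigma)$ are independent and $\Sigma\succ0$.*

- *For every $\bar h$ and $\Sigma$, with high probability a single projection of $D^*$ is lossless for all $k\le c\sqrt{d/\log(en/d)}$.*
- *For some $\bar h$ and $\Sigma$, with high probability $D^*$ is not lossless for $k=2$.*

Thus erasure can take a model that fails at length two to one that is lossless up to order $\sqrt d$. The proof is in Appendix C.4.

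## Impact Statement

This work is theoretical and reports no experiments. It shows that a gain in accuracy after refinement need not mean that the concepts have become more correct. Once concepts are correlated, exact accuracy can require distorting them.

## A Related Literature

**Explainable AI.** The closest work is Liang et al. (2025), whose model and measure of interpretability we adopt. Garg et al. (2026) bound the number of sparse features that linear probes can read when the embeddings may be designed freely. In our problem the latent features are given, and the distance from them is constrained. Removing a few dominant directions is an established way to post-process embeddings (Mu and Viswanath, 2018).

**Sparse coding and preconditioning.** The selection rule of IP-OMP is that of orthogonal least squares. That low coherence ensures recovery is due to Tropp (2004) and, for this rule, Soussen et al. (2013). Donoho (2006) and Rauhut (2008) showed that greedy methods fail to recover all sparse inputs from certain unmodified random matrices. Our impossibility result holds simultaneously for all refinements, which may depend on the dictionary.

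Elad (2007) optimizes linear maps numerically to reduce coherence. Schnass and Vandergheynst (2008) use a separate sensing dictionary for selection. In CCR one matrix serves for both selection and prediction, which is the source of the rigidity in Theorem 2.4.

**Coherence of random frames.** For $d\le n\le d^3$, a uniformly random frame has coherence of order $\sqrt{\log n/d}$ (Bajwa et al., 2012; Cai and Jiang, 2012). Jain (2026) removed a related logarithm from the Johnson–Lindenstrauss lemma, proving a conjecture of Larsen and Nelson. That problem asks for a map preserving the given geometry. Theorem 3.1 has to cancel the large inner products of a given frame while barely moving its vectors.

**Proof techniques.** Several ideas below are borrowed.

- Summing errors over shrinking stages follows Spencer (1985). Truncating and passing on the excess follows Lyubarskii and Vershynin (2010).
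- Formula (2) is a Naimark dilation. Orthogonalizing by projection, as in Example 2.3, is familiar from quantum state discrimination (Chefles, 1998).
- Lemma C.5 is related to the bounds for soft-thresholded covariance matrices of Deshpande and Montanari (2016).
- Lemma C.3(iii) is a counting form of the bounds of Kashin and Gluskin (1988) for random polytopes.

## B Further Discussion

**The center of the ball.** CCR centers its constraint at the initial embeddings. If these are within $\rho/2$ of $D^*$, its feasible set lies between the balls of radii $\rho/2$ and $3\rho/2$ around $D^*$. Theorem 3.2 then holds for that set, with different constants.

**The surrogate estimator.** Liang et al. train with a surrogate that selects the $k$ largest scores $|\langle d_i,x\rangle|$ and uses $D_S^\top$ in place of $D_S^+$. For it, the argument of Appendix C.1 shows that zero loss forces $D^\top D^*=I_n$. This is impossible when $n>d$, which is why we study IP-OMP itself.

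**Optimality of the coherence bound.** For $n\le d^2$, Lemma C.2 and the impossibility statement imply that, with high probability, every projection within radius $\rho$ has coherence at least $c\sqrt{\Lambda/d}$. Hence Theorem 3.1 is sharp in this range.

**Limitations.** Our thresholds concern exactly zero loss. Just above them, the loss is positive but may be very small. Algorithm 1 uses $D^*$, so it identifies what refinement can achieve and does not learn from labels.

We also make no claim that gradient descent finds these solutions. For fixed $S$, the integrand in (1) is minimized at $D=D^*$. A gradient computed with the selection frozen therefore vanishes at the truth, even when the truth is not optimal.

## C Proof of Theorems

In the probabilistic proofs, $d$ is sufficiently large. We use standard forms of Gaussian concentration, Gaussian singular value bounds, the VC inequality, symmetrization and contraction (Ledoux and Talagrand, 1991; Vershynin, 2018). The proofs of all lemmas are in Appendix C.5.

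### C.1 Proof of Theorem 2.4

Suppose that $D$ is lossless.

**Step 1: The support is recovered.** Let $|T|=k$, $|S|\le k$ and $S\ne T$. Pick $i\in T\setminus S$. By linear independence, $v_i\notin\operatorname{span}D_S^*$. The vectors $\beta_T$ with $D_T^*\beta_T\in\operatorname{span}D_S^*$ therefore form a proper subspace, which has probability zero. Zero loss requires $x\in\operatorname{span}D_S^*$ for the selected set, so $S=T$ almost surely.

**Step 2: The matrix is a projection.** For every $T$, we now have $D_T^*(D_T^+D_T^*-I)\beta_T=0$ on a set of positive Lebesgue measure. Since $D_T^*$ is injective, $D_T^+D_T^*=I$. In particular, $D_T$ has rank $k$. Multiplying by $D_T^\top D_T$ gives
$$D_T^\top D_T^*=D_T^\top D_T.$$
Every pair of indices lies in some $T$, so $D^\top(D^*-D)=0$. Thus $D=PD^*$, where $P$ projects onto the column space of $D$.

Conversely, suppose that $D=PD^*$ and $S=T$. The selected columns are linearly independent by Definition 2.1. Hence $D_T^+x=D_T^+Px=D_T^+D_T\beta_T=\beta_T$, and the loss vanishes. ∎

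### C.2 Proof of Theorem 3.1

For $1\le m\le n$ and $0<\varepsilon\le1/2$, define a norm on $n\times n$ matrices by
$$\|N\|_{m,\varepsilon}=\min_{N=B+A}\left\{\frac{\|B\|_{\max}}{\sqrt{m\log(1/\varepsilon)}}+\frac{\|A\|_2}{\varepsilon n}\right\}.$$
It is invariant under transposition, and a symmetric $N$ has a symmetric optimal splitting. The following lemma describes one stage.

**Lemma C.1.** *There is an absolute constant $C_0\ge1$ such that, for $\log n\le m\le n$ and $0<\varepsilon\le1/2$, each of the following holds with probability at least $1-n^{-10}$.*

1. *If $X$ is an $m\times n$ Gaussian matrix, then $\|X^\top X-mI\|_{m,\varepsilon}\le C_0$.*
2. *Let $A$ be a fixed symmetric matrix with $\|A\|_2\le m^2/(9n)$. If $H$ is a $4m\times n$ Gaussian matrix and $P=\mathrm{Erase}(A,H)$, then*
$$\|A+H^\top PH-2mI\|_{m,\varepsilon}\le C_0.$$

If $\rho^2d\le\sqrt n$, then $\Lambda\ge\frac12\log n$. A union bound over pairs gives $\mu(D^*)\le C\sqrt{\log n/d}$ with high probability, so $P=I$ suffices.

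Now suppose that $\rho^2d>\sqrt n$. The block sizes satisfy
$$\log n\le m_\ell\le4^{-\ell}d\quad(0\le\ell\le L),\qquad 4\sum_{\ell\ge1}m_\ell\le\rho^2d/3,\qquad m_L\log n\le d.$$
At most half of the reserved dimensions are erased, which gives the bound on $\dim\ker P$.

**Step 1: Bounding each stage.** For $\ell<L$, set $\varepsilon_\ell=m_{\ell+1}^2/(9C_0n^2)$. Since $\Lambda\ge1$, we have $\log(1/\varepsilon_\ell)\le C(\Lambda+\ell)$. Set $\varepsilon_L=1/n$.

The matrix $A_{\ell-1}$ depends only on the earlier blocks, so Lemma C.1 applies conditionally at every stage. With high probability, all $L+1$ conclusions hold.

For $\ell<L$, the splitting provided by the lemma has spectral part at most $C_0\varepsilon_\ell n=m_{\ell+1}^2/(9n)$. It is therefore feasible in Algorithm 1, and
$$\|B_\ell\|_{\max}\le C\,2^{-\ell}\sqrt{d(\Lambda+\ell)}.$$
At the last stage, the lemma gives $\|B_L\|_{\max}\le C_0\sqrt{m_L\log n}+C_0\le C\sqrt d$.

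**Step 2: Summing the stages.** The matrices $A_\ell$ telescope, so
$$G^\top PG=\Big(m_0+2\sum_{\ell\ge1}m_\ell\Big)I+\sum_{\ell=0}^LB_\ell .$$
For distinct columns $g_i,g_j$ of $G$, it follows that $|\langle Pg_i,Pg_j\rangle|\le C\sqrt{d\Lambda}$.

**Step 3: Normalizing.** Recall that $m_0\ge2d/3$ and $\rho^2d>\sqrt n$. By chi-square tail bounds, with high probability every $g_i$ has squared norm at least $d/2$ in block $0$, and at most $\rho^2d/2$ in the other blocks together. The projector fixes block $0$, so
$$\|g_i\|_2^2\ge\|Pg_i\|_2^2\ge d/2,\qquad\|(I-P)g_i\|_2^2\le\rho^2d/2.$$
Therefore $\|(I-P)v_i\|_2\le\rho$ and $\mu(PD^*)=\mu(PG)\le C\sqrt{\Lambda/d}$. ∎

### C.3 Proof of Theorem 3.2 and Corollary 3.3

Attainability follows from Theorem 3.1 and this version of the usual coherence criterion.

**Lemma C.2.** *If $D=PD^*$ has nonzero columns and $\mu(D)\le1/(4k)$, then $D$ is lossless.*

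For impossibility, we construct a dense combination of concepts that favors a wrong query, and then round it to a $k$-sparse input. We need three properties of $D^*$.

**Lemma C.3.** *For $2d\le n\le d^2$, the following hold with high probability.*

- *(i) The extreme singular values satisfy $\sigma_1(D^*)\le C\sigma_d(D^*)$.*
- *(ii) $\|D_R^*\|_2\le C$ whenever $|R|\le\lceil d^{3/4}\rceil$.*
- *(iii) For every unit vector $w$, at least $N_0=\frac n8(d/n)^{1/4}$ indices satisfy $|\langle w,v_i\rangle|\ge\theta$, where $\theta=c\sqrt{\log(en/d)/d}$.*

Almost surely, any $d$ columns of $D^*$ are independent, so Theorem 2.4 applies for every $k<d$. In particular, a lossless $D$ has nonzero columns. Write $u_i=d_i/\|d_i\|_2$.

**Lemma C.4.** *Assume (ii), and let $D$ have nonzero columns. Let $I\subseteq[n]$ and $j\notin I$. Suppose that numbers $b_i,p_i$ satisfy*
$$|b_i|\le p_i\le\min\{1,kd^{-3/4}\}\quad(i\in I),\qquad\sum_{i\in I}p_i=k.$$
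*Put $\xi=\sum_{i\in I}b_iv_i$ and*
$$\delta=|\langle u_j,\xi\rangle|-\max_{i\in I}|\langle u_i,\xi\rangle|.$$
*If $\delta\ge\max\{300,kd^{-5/8}\}$, then $D$ is not lossless.*

**Step 1: A bound for all radii.** Suppose that $C\sqrt{d/\log(en/d)}\le k<d$ and that $D$ is lossless. Then $D=PD^*$ with $\operatorname{rank}P\ge k$. Since $\langle u_i,d_j\rangle=\langle u_i,v_j\rangle$, we have
$$\sum_j\|d_j\|_2^2\sum_i\langle u_i,u_j\rangle^2\le n\,\sigma_1(D^*)^2,\qquad\sum_j\|d_j\|_2^2\ge k\,\sigma_d(D^*)^2 .$$
By (i), some $j$ satisfies $\sum_i\langle u_i,u_j\rangle^2\le Cn/k$.

Let $I=\{i:|\langle u_i,u_j\rangle|\le1/2\}$. This set omits at most $Cn/k$ indices, including $j$. As $k\ge d^{1/3}$ and $N_0\ge nd^{-1/4}/8$, it omits at most $N_0/2$ indices. In particular, $|I|\ge d$.

By (iii), every unit $w$ has $|\langle w,v_i\rangle|\ge\theta$ for at least $N_0/2\ge d/16$ indices in $I$. Averaging these $v_i$ with suitable signs shows that the compact convex set
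$$\{D_I^*a:\ \|a\|_1\le1,\ \|a\|_\infty\le16/d\}$$
has support function at least $\theta$ in every unit direction. Hence it contains $\theta u_j$. Write $\theta u_j=D_I^*a$ with such an $a$.

Set $b=ka/16$. Since $\|b\|_1\le k$ and $|I|\ge d$, we can choose $p_i\in[|b_i|,k/d]$ with sum $k$. Then $\xi=k\theta u_j/16$, so $\delta\ge k\theta/32$. If the constant in the lower bound on $k$ is large enough, Lemma C.4 gives a contradiction.

Let $\rho_0$ be a small absolute constant, chosen below. For $\rho\ge\rho_0$ we have $\Lambda\le C\log(en/d)$, so Step 1 proves impossibility for these radii.

**Step 2: Small radii.** Let $\rho<\rho_0$. By Step 1, we may assume that $k\le d^{3/4}$. Put
$$\bar\rho=\max\{\rho,d^{-1/4}\},\qquad m=\lceil\bar\rho d\rceil,\qquad t_i=\langle v_i,v_n\rangle\quad(i<n).$$
Then $n/m\ge1/\rho_0$. We also have
$$\Lambda\le C\log(n/m). \tag{3}$$
Indeed, if $\bar\rho=\rho$, then $n/(\rho^2d)\le(2n/m)^2$. Otherwise $n/m\ge n^{1/4}/2$.

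Let $I$ index the $m$ largest values of $|t_i|$, and define
$$\zeta=\frac1m\sum_{i\in I}\operatorname{sign}(t_i)v_i,\qquad\tau=\langle v_n,\zeta\rangle=\frac1m\sum_{i\in I}|t_i|.$$
Write $v_i=g_i/\|g_i\|_2$ with $g_i$ standard Gaussian. For small $\rho_0$, each event $|\langle g_i,v_n\rangle|\ge\sqrt{\log(n/m)}$ has probability at least $4m/n$. By the Chernoff bound, at least $m$ of these independent events occur with high probability. Also, with high probability, all $\|g_i\|_2\le2\sqrt d$ and $\max_{i<n}|t_i|=o(1)$. Thus
$$\tau\ge\tfrac12\sqrt{\log(n/m)/d}\ge d^{-1/2}. \tag{4}$$

Condition on $v_n$ and all the $t_i$. Then $v_i=t_iv_n+\sqrt{1-t_i^2}\,w_i$, where the $w_i$ are independent and uniform on the unit sphere of $v_n^\perp$. The vector $\zeta'=\zeta-\tau v_n$ is sub-Gaussian with parameter $C/\sqrt{md}$. With high probability,
$$\|\zeta'\|_2\le\frac C{\sqrt m},\qquad\max_{i\in I}|\langle w_i,\zeta'\rangle|\le\frac1m+C\sqrt{\frac{\log d}{md}}=o(d^{-1/2}).$$
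The first bound follows from a net argument. For the second, separate the $i$th summand, condition on $w_i$, and take a union bound over $I$. Consequently, $\max_{i\in I}|\langle v_i,\zeta\rangle|=o(\tau)$.

None of these events involves $D$. Now let $\|D-D^*\|_{1,2}\le\rho$, so that $\|u_i-v_i\|_2\le2\rho$ for every $i$. In Lemma C.4, take $j=n$, $p_i=k/m$ and $b_i=p_i\operatorname{sign}(t_i)$. Then $\xi=k\zeta$. Using $\rho/\sqrt m\le\sqrt{\rho_0/d}\le\sqrt{\rho_0}\,\tau$, we get
$$\frac\delta k\ge\tau-o(\tau)-4\rho\Big(\tau+\frac C{\sqrt m}\Big)\ge\frac\tau2$$
for small enough $\rho_0$. By (3) and (4), the lemma applies whenever $k\ge C\sqrt{d/\Lambda}$. This proves Theorem 3.2.

**Step 3: The corollary.** For $0<\rho\le1$,
$$\min\{\log n,\,2\log(1/\rho)\}\le\Lambda(\rho)\le\log(en/d)+2\log(1/\rho).$$
Put $\omega=d/k^2$. The assumed range of $k$ gives $\log(en/d)\le c_1^2\omega$ and $\log n\ge C_1^2\omega$. Hence
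$$\Lambda(e^{-c_1\omega})\le(c_1^2+2c_1)\omega,\qquad\Lambda(e^{-C_1\omega})\ge\min\{C_1^2,2C_1\}\,\omega.$$
For small $c_1$ and large $C_1$, attainability applies at the first radius and impossibility at the second. ∎

### C.4 Proof of Theorem 4.1

We use the classical construction of a spherical section of an ellipsoid. Compress $\Sigma$ to a hyperplane orthogonal to $\bar h$. Let the eigenvalues be $\lambda_1\ge\dots\ge\lambda_{d-1}>0$, and set $d'=\lfloor(d-1)/2\rfloor$.

For each $i\le d'$, the plane spanned by eigenvectors $i$ and $d-i$ contains a unit vector $w_i$ with $w_i^\top\Sigma w_i=\lambda_{d'}$. These vectors are orthogonal, both in the usual inner product and in the one defined by $\Sigma$. In this basis, the projections of $h_1,\dots,h_n$ onto their span are i.i.d. $\mathcal N(0,\lambda_{d'}I_{d'})$.

Apply Theorem 3.1 inside this span with $\rho=1$, noting that $2d'\le n\le d'^3$. The composition of the two nested projections is an orthogonal projection. Coherence is unaffected by column scaling, so Lemma C.2 proves the first statement.

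For the second statement, take $\bar h=0$ and $\Sigma=\operatorname{diag}(1,1,\eta,\dots,\eta)$. Let $\eta\to0$ with $d$ fixed. Then $v_1,v_2,v_3$ converge to unit vectors on three almost surely distinct lines in a plane. In the limit, choose signs so that $v_3$ is interior to the cone spanned by $\pm v_1$ and $\pm v_2$.

The input $x=\pm v_1\pm v_2$ bisects this cone, so $v_3$ has a strictly larger first score than $v_1$ and $v_2$. For small enough $\eta$, this remains true with probability at least $1-1/d$. It also holds for all inputs of nearby direction. By Theorem 2.4, $D^*$ is not lossless. ∎

### C.5 Proof of Lemmas

#### C.5.1 An auxiliary estimate

Fix $m$ and $\varepsilon$, and put $q=20\log n$. For a matrix $F$ with $n$ columns, write
$$[F]=\frac{\|F\|_{1,2}}{\sqrt m}+\frac{\|F\|_2}{\sqrt n}.$$
For a random $n\times n$ matrix, write $|||N|||=(\mathbb E\|N\|_{m,\varepsilon}^q)^{1/q}$.

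**Lemma C.5.** *If $F$ is fixed and $W$ is a Gaussian matrix of the same size, then $|||F^\top W|||\le C[F]$.*

*Proof.* Put $a=\|F\|_{1,2}$ and $b=\|F\|_2$. The $L^q$ norm of $\|F^\top W\|_{\max}$ is at most $Ca\sqrt{\log n}$. If $\varepsilon\le n^{-1/4}$, the splitting with $A=0$ therefore suffices. Assume from now on that $\varepsilon>n^{-1/4}$.

**The splitting.** Let $t=4\sqrt{\log(1/\varepsilon)}$ and $\phi(g)=\operatorname{sign}(g)(|g|-t)_+$. For a standard normal $g$,
$$\kappa^2:=\mathbb E\phi(g)^2\le e^{-t^2/2}=\varepsilon^8.$$
Let $\sigma_i$ be the norm of column $i$ of $F$. Define
$$A_{ij}=\sigma_i\,\phi\big((F^\top W)_{ij}/\sigma_i\big),$$
with $A_{ij}=0$ if $\sigma_i=0$. Then $B=F^\top W-A$ satisfies $\|B\|_{\max}\le ta$.

The map $W\mapsto A$ is $b$-Lipschitz in the Frobenius norm. By Gaussian concentration, the $L^q$ norm of $\|A\|_2$ is at most $\mathbb E\|A\|_2+Cb\sqrt q$. Since $\sqrt q\le C\varepsilon\sqrt n$, it remains to prove
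$$\mathbb E\|A\|_2\le C\varepsilon b\sqrt n. \tag{5}$$

**The covariance.** The columns $A_1,\dots,A_n$ of $A$ are i.i.d. and centered. Let $\Omega$ be the matrix of cosines between the nonzero columns of $F$. Expand $\phi$ in orthonormal Hermite polynomials, with coefficients $c_l$. On the nonzero coordinates,
$$\operatorname{Cov}(A_1)=\sum_{l\ge1}c_l^2\,(F^\top F)\circ\Omega^{\circ(l-1)},\qquad\sum_{l\ge1}c_l^2=\kappa^2,$$
where $\circ$ is the entrywise product. Entrywise multiplication by a positive semidefinite matrix with unit diagonal does not increase the spectral norm. Hence
$$\|\operatorname{Cov}(A_1)\|_2\le\kappa^2b^2. \tag{6}$$

**The spectral norm.** Let $s=\lceil\varepsilon^3n\rceil\le2\varepsilon^3n$. Separating the $s$ largest coordinates of a unit vector leaves a remainder with entries at most $s^{-1/2}$. Let $\mathcal U$ be the set of $s$-sparse unit vectors. Then
$$\|A\|_2\le\max_{u\in\mathcal U}\|A^\top u\|_2+\max_{u\in\mathcal U}\|Au\|_2+\frac1s\max_{\|u\|_\infty\le1}\sum_j|\langle u,A_j\rangle|. \tag{7}$$

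For a fixed unit $u$, both $\|A^\top u\|_2$ and $\|Au\|_2$ are $b$-Lipschitz in $W$. By (6), both have mean at most $\kappa b\sqrt n$. Take a $1/2$-net on each support of size $s$, with at most $(5en/s)^s$ points in total. Each of the first two terms in (7) then has expectation at most
$$2\kappa b\sqrt n+2b\sqrt{2s\log(5en/s)}\le C\varepsilon b\sqrt n.$$

For the last term, symmetrization, contraction and (6) give
$$\mathbb E\max_{\|u\|_\infty\le1}\sum_j|\langle u,A_j\rangle|\le\kappa bn^{3/2}+2\,\mathbb E\Big\|\sum_j\varsigma_jA_j\Big\|_1\le3\kappa bn^{3/2},$$
where the $\varsigma_j$ are independent random signs. After division by $s$, this is at most $3\varepsilon b\sqrt n$. This proves (5). ∎

#### C.5.2 Proof of Lemma C.1

We first record two tools.

**Decoupling.** Let $Y,Y'$ be independent Gaussian matrices, $K$ a fixed symmetric matrix, and $\Psi$ a fixed linear map on $n\times n$ matrices. Then
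$$|||\Psi(Y^\top KY-(\operatorname{tr}K)I)|||\le2\,|||\Psi(Y'^\top KY)|||. \tag{8}$$
To see this, use Jensen's inequality to replace $(\operatorname{tr}K)I$ by $Y'^\top KY'$. Then write
$$Y^\top KY-Y'^\top KY'=U^\top KU'+U'^\top KU,$$
where $U=(Y+Y')/\sqrt2$ and $U'=(Y-Y')/\sqrt2$ are independent Gaussian matrices.

**Moments.** Let $Y$ be Gaussian with $n$ columns and at most $2m$ rows, and let $K$ be a fixed $n\times n$ matrix with $\|K\|_2\le1$. Each column of $YK$ is a standard Gaussian vector times a scalar of size at most one. Also $\|YK\|_2\le\|Y\|_2$. Since $\log n\le m\le n$, Gaussian concentration gives
$$\big(\mathbb E[YK]^{3q}\big)^{1/(3q)}\le C. \tag{9}$$
We also use the deterministic inequality $[K'F]\le\|K'\|_2[F]$.

**Part 1.** Put $\Delta_X=X^\top X-mI$. By (8), Lemma C.5 and (9), we have $|||\Delta_X|||\le C$. Markov's inequality proves the claim.

**Part 2.** Use the notation of (2), and let $J$ stack $X$ above $Y$. Let $\mathcal E$ be the event that $\|X\|_2,\|Y\|_2\le3\sqrt n$. It has probability at least $1-2e^{-n/2}$. On this event $\|Q\|_2\le1/2$, and
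$$OH=M^{1/2}J+(I-M)^{1/2}W.$$
The choice of $Q$ gives
$$X^\top QY=-\frac A2-\frac{\Delta_XA}{2m}-\frac{X^\top XA\Delta_Y}{2m^2}.$$
Write $\operatorname{sym}N=(N+N^\top)/2$ and $K=(M(I-M))^{1/2}$. When we expand $H^\top PH=(OH)^\top(OH)$, the matrix $A$ cancels:
$$\begin{aligned}A+H^\top PH-2mI={}&\tfrac12(\Delta_X+\Delta_Y)-\operatorname{sym}\frac{A\Delta_X}m-\operatorname{sym}\frac{X^\top XA\Delta_Y}{m^2}\\&+2\operatorname{sym}(J^\top KW)+\big(W^\top(I-M)W-mI\big).\end{aligned}$$

We claim that each of these five terms, multiplied by $\mathbf 1_{\mathcal E}$, has norm $|||\cdot|||\le C$. For the first three, we drop the indicator. Primes denote independent copies.

- The first term is covered by Part 1.
- For the second, (8) leads to $F^\top X$ with $F=X'A/m$. Since $\|A/m\|_2\le1$, Lemma C.5 and (9) apply.
- For the third, condition on $X$. Then (8) leads to $F^\top Y$ with $F=(Y'AX^\top/m^2)X$. Here
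$$[F]\le\frac{\|Y'\|_2\|X\|_2}{9n}[X]\le[Y'][X]^2.$$
Apply Lemma C.5, Hölder's inequality and (9).
- For the fourth, condition on $J$, which determines $\mathcal E$ and $M$. Apply Lemma C.5 with $F=KJ$, for which $[F]\le[J]$, and then use (9).
- For the fifth, again condition on $J$. Since $\operatorname{tr}(I-M)=m$, (8) leads to $F^\top W$ with $F=(I-M)W'$. As $[F]\le[W']$, Lemma C.5 and (9) apply.

This proves the claim. By Markov's inequality, the conclusion fails with probability at most $n^{-20}+2e^{-n/2}$ for a suitable $C_0$. ∎

#### C.5.3 Proof of Lemma C.2

The scores do not change if we replace $x$ by $Px=D_T\beta_T$ and each $d_i$ by $u_i=d_i/\|d_i\|_2$. Let $U$ have columns $u_i$, and write $\mu=\mu(D)$. The matrix $U_T^\top U_T$ is strictly diagonally dominant, so $U_T$ is injective.

Suppose that the current set is $S\subsetneq T$. The residual $e=\Pi_S^\perp Px$ is a nonzero vector in $\operatorname{span}U_T$. Thus $h=\max_{i\in T}|\langle u_i,e\rangle|$ is positive, and some index in $T\setminus S$ has score at least $h$.

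For $j\notin T$, write $u_j=U_Ta+w$ with $w\perp\operatorname{span}U_T$. The normal equations give
$$\|a\|_1\le\frac{k\mu}{1-k\mu}\le\frac13.$$
Hence $|\langle u_j,e\rangle|\le h/3$ and $\|\Pi_S^\perp u_j\|_2\ge\|w\|_2\ge2/3$. The score of $j$ is at most $h/2$. By induction, IP-OMP selects $T$. Then $D_T^+x=D_T^+Px=\beta_T$, and the loss is zero. ∎

#### C.5.4 Proof of Lemma C.3

Write $v_i=g_i/\|g_i\|_2$ for a Gaussian matrix $G$. With high probability, all $\|g_i\|_2$ lie in $[\sqrt d/2,2\sqrt d]$, and all singular values of $G$ lie in $[\sqrt n/5,3\sqrt n]$. This proves (i).

For a fixed $R$ of size $\lceil d^{3/4}\rceil$, we have $\|G_R\|_2\le3\sqrt d$ except with probability $e^{-d/2}$. There are $e^{o(d)}$ such sets, which proves (ii).

For (iii), first suppose that $n/d$ exceeds a large absolute constant. Put $t=\frac12\sqrt{\log(n/d)}$. The sets $\{g:|\langle w,g\rangle|\ge t\}$ have Gaussian measure at least $(d/n)^{1/5}$, and they form a class of VC dimension $O(d)$. By the VC and bounded differences inequalities, with high probability every such set contains a fraction of the $g_i$ that is at least
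$$(d/n)^{1/5}-C\sqrt{d/n}\ge(d/n)^{1/4}.$$

For the remaining bounded values of $n/d$, it suffices to find an absolute $\eta>0$ such that every unit $w$ has at least $n/8$ indices with $|\langle w,g_i\rangle|\ge\eta$. Suppose that $w$ violates this, and let $w'$ be its nearest point in an $\eta$-net of size at most $(3/\eta)^d$.

Since $\|G\|_2\le3\sqrt n$, at most $n/9$ indices have $|\langle w-w',g_i\rangle|>9\eta$. So at least $3n/4$ indices have $|\langle w',g_i\rangle|\le10\eta$. The probability that some net point has this property is at most
$$(3/\eta)^{n/2}\,2^n\,(10\eta)^{3n/4}\le e^{-n}$$
for small $\eta$. In both cases, dividing by $\|g_i\|_2\le2\sqrt d$ gives (iii). ∎

#### C.5.5 Proof of Lemma C.4

For $i\in I$, choose independent $\beta_i\in\{0,\pm1\}$ with $\mathbb P(\beta_i=\pm1)=(p_i\pm b_i)/2$. Set $\beta_i=0$ outside $I$, and let $x=D^*\beta$. Then $\mathbb Ex=\xi$.

Fix a unit vector $u$. The variable $\langle u,x-\xi\rangle$ is a sum of independent centered terms bounded by $2$. Its variance is at most $\sum_ip_i\langle u,v_i\rangle^2$. The constraints on $p$ bound this by $kd^{-3/4}$ times the sum of the $\lceil d^{3/4}\rceil$ largest values of $\langle u,v_i\rangle^2$. By (ii), the variance is at most $\sigma^2=Ckd^{-3/4}$.

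Bennett's inequality with $t=\delta/3\ge100$ gives
$$\mathbb P\big(|\langle u,x-\xi\rangle|\ge t\big)\le2\Big(\frac{e\sigma^2}{2t}\Big)^{t/2}\le2\big(Cd^{-1/8}\big)^{t/2}\le2d^{-5}.$$
Except with probability $2d^{-3}$, the deviation is therefore less than $\delta/3$ for all of $u_1,\dots,u_n$.

If a sum of independent Bernoulli variables has an integer mean, that mean is a mode (Darroch, 1964). Hence $\beta$ has exactly $k$ nonzero entries with probability at least $1/(n+1)>2d^{-3}$.

Some realization has both properties. Its support $T\subseteq I$ has size $k$, and
$$|\langle u_j,x\rangle|>\max_{i\in T}|\langle u_i,x\rangle|.$$
This strict inequality also holds for coefficients in a neighborhood of $\frac{\gamma+\Gamma}2\beta_T$. That neighborhood has positive probability under Assumption 2.2, and on it the first query lies outside $T$. By Theorem 2.4, $D$ is not lossless. ∎
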